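\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Exact chattering and existence of optimal strict controls for hypoelliptic mean-field systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field control problems in the weak formulation, with a compact action space, controlled drift and diffusion, and no convexity assumption. The noise acts with uniformly nondegenerate intensity along smooth vector fields which, together with an uncontrolled drift, satisfy the parabolic H\"ormander condition. Suppose that the rest of the drift, in Stratonovich form, is a bounded continuous combination of the noise fields and their first Lie brackets. We prove that every relaxed control can then be replaced by a strict control having exactly the same joint law of state and action at almost every time. Hence an optimal strict control exists for all bounded continuous costs. Higher brackets cannot be allowed. For bounded Lipschitz dynamics depending only on the state and the action, and under a uniform rank assumption, the first bracket condition is necessary and sufficient for existence with all mean-field costs. In that setting it is also equivalent to the absolute continuity of the state occupation measure under every relaxed control.
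\end{abstract}

\textbf{Key words}: Mean-field control; relaxed control; strict control; chattering lemma; Lie bracket; occupation measure; singular integral.

\textbf{MSC 2020 subject classifications}: 93E20, 49J45, 60H10, 35H10.

\section{Introduction}

A control problem without convexity may have no solution, because minimizing sequences oscillate faster and faster. Relaxed controls record these oscillations. For mean-field equations with controlled drift and diffusion, Bahlali, Mezerdi and Mezerdi \cite{BMM} proved that an optimal relaxed control exists, and deduced from the chattering lemma that strict controls approach its cost. This leaves open whether the original problem has a solution. The usual sufficient condition is the Filippov--Roxin convexity condition \cite{BMM2,EKNJ,HL,La}, which remains the standing hypothesis in recent work such as \cite{LW}. It essentially excludes finite action spaces. When the noise is nondegenerate and there is no mean-field term, convexity can be avoided by choosing a pointwise minimizer of the Hamiltonian \cite{Da,Kr}. Such a choice changes the law of the state, and therefore changes the coefficients of a mean-field problem.

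Our aim is to find out how much noise is needed to make relaxation unnecessary. We consider degenerate systems whose noise acts along vector fields $V_1,\dots,V_k$, with a controlled and uniformly nondegenerate intensity, under the parabolic H\"ormander condition. Girsanov's theorem suggests that the control should act in the span of the $V_i$. H\"ormander's theorem suggests that the whole Lie algebra could be allowed. The answer lies between the two, and is given by the space
\begin{equation}\label{D}
\D(y)=\operatorname{span}\{V_i(y),\ [V_i,V_j](y):1\le i,j\le k\}.
\end{equation}

The first objective of the paper is an exact chattering lemma (Theorem \ref{main}). If the control and the mean-field term move the Stratonovich drift only within $\D$, with bounded continuous coefficients, then every relaxed control has the same time marginals as a strict control, understood in the weak sense. Optimal strict controls then exist without convexity. Uniformly elliptic systems are a special case, but our concern is with the bracket directions. There the action can be read off from the path of the state, so the law of the path cannot be preserved. We show instead that every extreme occupation measure comes from a strict feedback. To split a measure which mixes actions, we let two populations deviate in opposite directions wherever they overlap. A compactness theorem prevents the populations from separating at small scales.

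The second objective is the converse (Theorem \ref{neg}). For dynamics depending only on the state and the action, suppose that two actions differ in a direction outside $\D$, at a point near which $\D$ has constant dimension. We construct a relaxed feedback, continuous in time and state, which has no strict equivalent. Under boundedness, Lipschitz and uniform rank assumptions, the two results give a necessary and sufficient condition for existence (Theorem \ref{crit}).

Several ideas come from earlier work. Extreme points of sets of marginals were used in stochastic control by Borkar \cite{Bo}. Exact constructions for particular one-dimensional nondegenerate models are given in \cite{RSW}, where a drift is hidden, and in \cite{JZ}, where the volatility depends on the local proportions of several regimes. Our compactness proof uses the idea of De Philippis and Rindler \cite{DPR} that positivity turns a weak $L^1$ estimate into a strong one; see \cite{DMMPR} for Carnot groups. We combine it with the parametrix of Rothschild and Stein \cite{RS}. In the converse, the use of distinct frequencies on overlapping cells is borrowed from convex integration \cite{DLS}.

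\section{Assumptions and preliminaries}

Let $\A$ be a compact metric space and $\St=[0,T]\times\R^d$, with points $z=(t,y)$. Let $\mathcal P_1$ be the space of probability measures on $\R^d$ with a first moment, equipped with the $1$-Wasserstein distance. The state equation and the cost are
\begin{gather}
dX_t=b(t,X_t,P_{X_t},u_t)\,dt+\sigma(t,X_t,P_{X_t},u_t)\,dW_t,\qquad X_0=x,\label{SDE}\\
J(u)=E\Big[\int_0^Th(t,X_t,P_{X_t},u_t)\,dt+g(X_T,P_{X_T})\Big].\notag
\end{gather}
Dependence through $E(X_t)$, as in \cite{BMM}, is included. A \emph{strict control} consists of a filtered probability space carrying a $k$-dimensional Brownian motion $W$, a progressively measurable $\A$-valued process $u$, and a continuous adapted solution $X$ of (\ref{SDE}). The filtration need not be generated by $W$.

We identify vector fields with first order operators, and use the following assumptions.

\medskip
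$\mathbf{(H_1)}$ $V_0,\dots,V_k$ are smooth vector fields on $\R^d$. These fields and the fields $(DV_j)V_i$, $1\le i,j\le k$, have bounded derivatives of every positive order. The drift $b$ is continuous on $\St\times\mathcal P_1\times\A$ and $|b|\le C(1+|y|)$. Moreover
\[
\sigma(t,y,\nu,a)=V(y)\,\varsigma(t,y,\nu,a),
\]
where $V$ has columns $V_1,\dots,V_k$, and $\varsigma$ is a bounded continuous $k\times k$ matrix with $\varsigma\varsigma^\top\ge\lambda_0I$ for some $\lambda_0>0$.

$\mathbf{(H_2)}$ The Lie algebra generated by $\partial_t+V_0,V_1,\dots,V_k$ spans $\R^{1+d}$ at every point.

$\mathbf{(H_3)}$ $h$ and $g$ are bounded and continuous.

\medskip\noindent
Under $\mathbf{(H_1)}$ the generator of (\ref{SDE}) is
\[
L^{\nu,a}=\tilde b\cdot\nabla+\frac12\sum_{i,j=1}^k(\varsigma\varsigma^\top)_{ij}V_iV_j,
\qquad
\tilde b=b-\frac12\sum_{i,j=1}^k(\varsigma\varsigma^\top)_{ij}(DV_j)V_i .
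\]
We call $\tilde b$ the Stratonovich drift. The \emph{first bracket condition} is the following.

\medskip
$\mathbf{(B)}$ There are bounded continuous functions $\beta_i,\gamma_{ij}$ of $(t,y,\nu,a)$ such that
\[
\tilde b=V_0+\sum_{i=1}^k\beta_iV_i+\sum_{1\le i<j\le k}\gamma_{ij}[V_i,V_j].
\]

For a matrix $\alpha\in\R^{k\times k}$, not necessarily symmetric, and $\beta\in\R^k$, put $c=(\alpha,\beta)$ and
\[
L^c=V_0+\sum_i\beta_iV_i+\sum_{i,j}\alpha_{ij}V_iV_j .
\]
This operator is affine in $c$. Its drift and diffusion coefficients are
\[
b^c=V_0+\sum_i\beta_iV_i+\sum_{i,j}\alpha_{ij}(DV_j)V_i,\qquad
\sigma^c=V(\alpha+\alpha^\top)^{1/2}.
\]
Under $\mathbf{(H_1)}$ and $\mathbf{(B)}$ we have $L^{\nu,a}=L^{c(t,y,\nu,a)}$, where the symmetric part of $\alpha$ is $\frac12\varsigma\varsigma^\top$ and its antisymmetric part is given by the $\gamma_{ij}$. The function $c$ is continuous, with values in a compact convex set
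\[
\K=\{c=(\alpha,\beta):|c|\le C_0,\ \alpha+\alpha^\top\ge\lambda_0I\}.
\]

\begin{definition}
Let $c:\St\to\K$ be Borel. A \emph{$c$-solution} with initial law $\nu$ is a nonnegative measure $m$ on $\St$, with time marginal $dt$ and $\int|y|^2dm<\infty$, such that
\begin{equation}\label{FP}
\int(\partial_t+L^{c(z)})\varphi(z)\,m(dz)=-\int\varphi(0,y)\,\nu(dy),
\qquad\varphi\in C_c^\infty([0,T)\times\R^d).
\end{equation}
\end{definition}

\begin{lemma}[Superposition principle]\label{sup}
Under $\mathbf{(H_1)}$, every $c$-solution is of the form $dt\,P_{X_t}(dy)$, where $X$ is a weak solution of $dX_t=b^{c(t,X_t)}(X_t)dt+\sigma^{c(t,X_t)}(X_t)dW_t$ with the same initial law.
\end{lemma}

\begin{proof}
The functions $b^c$ and $\sigma^c(\sigma^c)^\top$ are $m$-integrable, so \cite[Theorem 2.5]{Tr} applies to the weakly continuous version of the time slices of $m$.
\end{proof}

In particular, the $c$-solution with a given initial law is unique if $c$ is locally Lipschitz in $y$, uniformly in $t$.

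\begin{lemma}\label{flow}
Consider an It\^o equation whose coefficients are progressively measurable random fields, smooth in $y$. Suppose that their values at $0$ and their derivatives of each positive order are bounded by deterministic constants. Start the equation from a nondegenerate Gaussian vector independent of the coefficients and of $W$. Conditionally on the coefficients and on $W$, the solution at time $t$ has a smooth positive density $p_t$, and $\sup_{t\le T}E\|p_t\|_{C_b^j}<\infty$ for every $j$.
\end{lemma}

\begin{proof}
The equation generates a flow $\Phi_t$ of smooth diffeomorphisms \cite[Section 4.6]{Ku}. By the variational equations, the derivatives of $\Phi_t$ and the matrix $(D\Phi_t)^{-1}$ have moments of all orders, bounded uniformly in $(t,y)$. We have $(p_t\circ\Phi_t)\det D\Phi_t=p_0$. By induction, $((\partial^jp_t)\circ\Phi_t)\det D\Phi_t$ is a linear combination of derivatives of $p_0$, whose coefficients are polynomials in $(D\Phi_t)^{-1}$ and the derivatives of $\Phi_t$. A change of variables gives $\sup_tE\|p_t\|_{W^{j,1}}<\infty$ for every $j$. The Sobolev embedding completes the proof.
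\end{proof}

We call a function on $\St$ \emph{regular} if it is smooth and constant outside a compact set. By Lemma \ref{flow}, if $c$ is regular, the $c$-solution with a nondegenerate Gaussian initial law has a bounded positive density. We identify absolutely continuous measures with their densities.

\section{Exact chattering of relaxed controls}

\subsection{Relaxed controls and occupation measures}

Let $\mathbb V$ be the compact space of measures $dt\,\mu_t(da)$ on $[0,T]\times\A$, where the $\mu_t$ are probabilities.

\begin{definition}
A \emph{relaxed control} consists of a filtered probability space, a progressively measurable process $(\mu_t)$ of probabilities on $\A$, and a continuous adapted process $X$ with $X_0=x$, such that
\begin{equation}\label{MP}
f(X_t)-\int_0^t\int_\A L^{P_{X_s},a}f(s,X_s)\,\mu_s(da)\,ds
\end{equation}
is a martingale for every $f\in C_c^\infty(\R^d)$. Its cost is obtained by integrating $h$ against $\mu_t$. Its \emph{occupation measure} is
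\[
\pi(dt,dy,da)=dt\,E\big[\delta_{X_t}(dy)\,\mu_t(da)\big].
\]
Two controls are \emph{equivalent} if they have the same occupation measure.
\end{definition}

By \cite{EM}, (\ref{MP}) is equivalent to the equation driven by an orthogonal martingale measure of intensity $dt\,\mu_t(da)$ which is used in \cite{BMM}. Up to an extension of the probability space, strict controls are the relaxed controls with $\mu_t=\delta_{u_t}$. Since paths are continuous, equivalent controls give the same law to $X_t$ for every $t$. They therefore have the same cost.

\begin{lemma}\label{relax}
Under $\mathbf{(H_1)}$, the laws of $(X,\mu)$ under relaxed controls form a nonempty compact set of probabilities on $C([0,T],\R^d)\times\mathbb V$. If $\mathbf{(H_3)}$ also holds, an optimal relaxed control exists.
\end{lemma}

\begin{proof}
This is the compactness argument of \cite{BMM,EKNJ,La}. Linear growth gives uniform bounds on all moments of $\sup_t|X_t|$, and $E|X_t-X_s|^4\le C|t-s|^2$. Thus the laws are tight, and along a weakly convergent sequence the marginals converge in $\mathcal P_1$. By continuity of the coefficients, the martingale property of (\ref{MP}) and the cost pass to the limit. The same argument, applied to Euler approximations with a constant action, shows that the set is nonempty.
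\end{proof}

\subsection{Existence of an optimal strict control}

Assumptions $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ and $\mathbf{(B)}$ hold in the rest of Section 3, whose main result is the following.

\begin{theorem}[Exact chattering]\label{main}
Under $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ and $\mathbf{(B)}$, every relaxed control is equivalent to a strict control. The law of this strict control can be taken to be a mixture of laws of Borel feedback controls $u_t=\mathbf u(t,X_t)$, for the equation whose measure argument is frozen along the given flow $(P_{X_t})$. Moreover $P_{X_t}$ is absolutely continuous for almost every $t$.
\end{theorem}

The proof is completed in Section \ref{sproof}.

\begin{corollary}\label{exist}
Under $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ and $\mathbf{(B)}$, there is a strict control which is optimal among all relaxed controls. If $b,\sigma,h,g$ do not depend on the measure argument, it can be chosen of the form $u_t=\mathbf u(t,X_t)$.
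\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to an optimal relaxed control. In the second case the feedback controls in the mixture are admissible and the cost is linear in the law. Hence almost all of them are optimal.
\end{proof}

\begin{remark}
The replacement respects any constraint on the time marginals. It also applies to mean-field games. A relaxed equilibrium in the sense of \cite{La2} is optimal for the problem frozen along its own flow. An equivalent strict control has the same flow and the same cost, so it is a strict equilibrium.
\end{remark}

\subsection{Strong convergence of occupation measures}

For a sequence $(G_n)$ in $L^1$, let $\mathfrak n(G_n)$ be the infimum of $\limsup_n\|G_n-S_n\|_1$ over all relatively compact sequences $(S_n)$ in $L^1$. This quantity is subadditive, and it vanishes exactly when $(G_n)$ is relatively compact.

\begin{lemma}\label{CZ}
Let $\alpha$ be a constant matrix with $\alpha+\alpha^\top>0$, and let $\Lambda\subset(0,T)\times\R^d$ be compact. There is a constant $C(\alpha,\Lambda)$ with the following property. Let $G_n\ge0$, $e_n=(e_n^{ij})$ and $f_n=(f_n^0,\dots,f_n^k)$ be $L^2$ functions supported in $\Lambda$, bounded in $L^1$, such that for all smooth $\varphi$
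\begin{equation}\label{weak}
\int G_n(\partial_t+L^{(\alpha,0)})\varphi
=\int\Big(\sum_{i,j=1}^ke_n^{ij}V_iV_j\varphi+\sum_{i=1}^kf_n^iV_i\varphi+f_n^0\varphi\Big).
\end{equation}
Then, with $M=\limsup\|G_n\|_1$ and $\delta=\limsup\|e_n\|_1$,
\[
\mathfrak n(G_n)\le C(\alpha,\Lambda)\sqrt{\delta(M+\delta)} .
\]
\end{lemma}

The constant does not depend on the bound for $f_n$. The proof uses the following results of Rothschild and Stein \cite[Theorems 4--10 and Section 18]{RS}. A detailed treatment of operators with a drift term is given in \cite{BZ}. The weak $(1,1)$ bound is the Calder\'on--Zygmund theorem in spaces of homogeneous type \cite{CW}.

Let $Y_0,\dots,Y_k$ be smooth bracket generating vector fields. Near any point one can introduce new variables, and add to the $Y_i$ derivatives in these variables only, so that the following properties hold on a product neighbourhood $U$. We keep the notation $Y_i$ for the lifted fields, and put $\mathcal H=Y_0+\sum_{i\ge1}Y_i^2$.

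\begin{itemize}
\item[(R1)] There are a number $Q>2$ and a quasi-distance $\rho$ whose balls satisfy $|B(z,r)|\asymp r^Q$, locally uniformly for small $r$. There are smooth functions $1_{B(z,r)}\le\chi\le1_{B(z,2r)}$ with
\begin{equation}\label{cut}
r|Y_i\chi|+r^2|Y_iY_j\chi|+r^2|Y_0\chi|\le C,\qquad i,j\ge1.
\end{equation}
\item[(R2)] There are classes of operators of type $\ell=0,1,2$, which are stable under transposition and preserve $C_c^\infty(U)$. Their kernels are compactly supported, smooth off the diagonal and $O(\rho^{\ell-Q})$. If $F$ has type $\ell\ge1$ and $i\ge1$, then $FY_i$ has type $\ell-1$. An operator of type $0$ is a principal value integral plus a smooth multiplier. The integrals of its kernel over the shells $\{r_1<\rho<r_2\}$ are uniformly bounded, and the operator is bounded on $L^2$ and of weak type $(1,1)$.
\item[(R3)] For $\psi\in C_c^\infty(U)$ there are operators $\mathcal E$ of type $2$ and $\mathcal K$ of type $1$ such that $\mathcal E\mathcal H=\psi+\mathcal K$.
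\end{itemize}

\begin{proof}[Proof of Lemma \ref{CZ}]
\textbf{Step 1}: reduction to the lifted fields.

Let $N$ be the positive square root of $(\alpha+\alpha^\top)/2$, and put
\[
Y_i=\sum_jN_{ij}V_j\quad(i\ge1),\qquad
Y_0=-\Big(\partial_t+V_0+\frac12\sum_{i,j}\alpha_{ij}[V_i,V_j]\Big).
\]
Then $\partial_t+L^{(\alpha,0)}=-Y_0+\sum_{i\ge1}Y_i^2$, and these fields are bracket generating by $\mathbf{(H_2)}$. The transpose of $Y_i$ is $-Y_i$ plus a smooth function. Thus (\ref{weak}) can be written
\begin{equation}\label{strong}
\mathcal HG_n=\sum_{i,j\ge1}Y_iY_je_n^{ij}+\sum_{i\ge1}Y_if_n^i+f_n^0,
\end{equation}
where $e_n$ has been changed by a fixed linear map and the new $f_n$ is still bounded in $L^1$.

Equation (\ref{strong}) remains true for the lifted fields, if all functions are regarded as independent of the new variables. By Leibniz's rule it keeps its form when $G_n$ is multiplied by a fixed smooth cutoff, and $e_n$ is then multiplied by the same cutoff. We use a finite partition of unity on $\Lambda$, times nonnegative cutoffs of integral one in the new variables. Integration in these variables is a contraction of $L^1$. It therefore suffices to prove the estimate for the lifted equation, with all functions supported in a fixed compact subset of $U$. Choose $\psi=1$ near this set in (R3). By transposition, (R3) holds for compactly supported distributions.

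\textbf{Step 2}: localization at a small scale $r$.

By (R1), a maximal separated family of points gives a finite partition of unity $(\chi_l)$ near the compact set, satisfying (\ref{cut}). The supports lie in balls $B_l$ of radius $Cr$, whose overlap is bounded independently of $r$. We omit the index $n$, and set
\[
\delta_l=\int_{B_l}|e|,\qquad M_l=\int_{B_l}(G+|e|+r|f|).
\]
Leibniz's rule gives
\[
\mathcal H(\chi_lG)=\sum Y_iY_j(\chi_le^{ij})+\sum Y_iF^i+F^0,
\]
where the $F^i$ are supported in $B_l$ and $r\sum_{i\ge1}\|F^i\|_1+r^2\|F^0\|_1\le CM_l$. Hence $\chi_lG=R_l+S_l$, with
\[
R_l=\sum\mathcal EY_iY_j(\chi_le^{ij}),\qquad
S_l=\sum\mathcal EY_iF^i+\mathcal EF^0-\mathcal K(\chi_lG).
\]
Operators of positive type are compact on $L^1$, since they are norm limits of operators with continuous, compactly supported kernels. For fixed $r$ and $l$, the functions $S_l$ therefore form a relatively compact sequence as $n$ varies.

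\textbf{Step 3}: use of positivity.

Take a smooth function $0\le\chi_l'\le1$, equal to one within distance $r$ of $B_l$ and supported in a ball $B_l'$ of radius $C'r$. Fix $1<p<Q/(Q-1)$, and define $q<1$ by $1/p+1/q=2$. The kernel bounds and the weak $(1,1)$ inequality give, respectively,
\[
\|S_l\|_{L^p(B_l')}\le Cr^{Q(1/p-1)}M_l,\qquad
\|R_l\|_{L^q(B_l')}\le Cr^{Q(1/q-1)}\delta_l .
\]
Since $R_l+S_l\ge0$, the negative part of $R_l$ is at most $|S_l|$. By H\"older's inequality,
\[
\int_{B_l'}R_l^-\le\int_{B_l'}|R_l|^{1/2}|S_l|^{1/2}\le C\sqrt{\delta_lM_l}.
\]
Next, the transpose of $\mathcal EY_iY_j$, applied to $\chi_l'$, is bounded on $B_l$ uniformly in $l$ and $r$. Indeed the region $\{\rho<r\}$, where $\chi_l'=1$, is controlled by the bound on shells, and the region $\{r\le\rho\le C''r\}$ by the size of the kernel. Thus $|\int\chi_l'R_l|\le C\delta_l$. As $\delta_l\le M_l$, we obtain
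\[
\|\chi_lG-\chi_l'S_l\|_1=\int\chi_l'R_l+2\int\chi_l'R_l^-\le C\sqrt{\delta_lM_l}.
\]
Sum over $l$, and use the Cauchy--Schwarz inequality and the bounded overlap. This gives
\[
\mathfrak n(G_n)\le C\sqrt{\delta\big(M+\delta+r\sup\nolimits_n\|f_n\|_1\big)},
\]
with $C$ independent of $r$. Let $r\to0$.
\end{proof}

Let $m_n,m$ be finite measures on $\St$, and let $c_n,c$ be Borel maps into a compact subset of a Euclidean space. We write $(m_n,c_n)\to(m,c)$ if
\[
\int F(z,c_n(z))\,m_n(dz)\longrightarrow\int F(z,c(z))\,m(dz)
\]
for every bounded continuous $F$. This is weak convergence of measures carried by graphs, so it is metrizable. It has the following property:
\begin{equation}\label{dom}
(m_n,c_n)\to(m,c),\quad0\le\eta_n\le Cm_n,\quad\eta_n\to\eta\text{ weakly}
\quad\Longrightarrow\quad(\eta_n,c_n)\to(\eta,c).
\end{equation}
Indeed the graph measures of $(\eta_n,c_n)$ are tight. Each limit point is dominated by $C$ times the graph measure of $(m,c)$, so it is carried by the graph of $c$, and its first marginal is $\eta$.

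\begin{proposition}\label{comp}
Let $c_n=(\alpha_n,\beta_n)$ and $c=(\alpha,\beta)$ be Borel maps from $\St$ to $\K$. Let $m_n$ be a $c_n$-solution with a bounded density, the bound being allowed to depend on $n$. If $(m_n,c_n)\to(m,c)$, then $m$ is absolutely continuous and $m_n\to m$ in $L^1(\St)$.
\end{proposition}

\begin{proof}
It suffices to prove that $\mathfrak n(m_n)=0$. All the measures have mass $T$ and time marginal $dt$. Fix $\varepsilon>0$ and a compact set $\Lambda\subset(0,T)\times\R^d$ whose interior has $m$-measure greater than $T-\varepsilon$. Let $\mathcal A_N$ be the set of matrices $\alpha'$ occurring in $\K$ for which $C(\alpha',\Lambda)\le N$. These sets increase and exhaust all such matrices. We can thus fix $N$ with
\[
m\big(\operatorname{int}\Lambda\cap\{\alpha\in\overline{\mathcal A_N}\}\big)>T-\varepsilon .
\]

Let $0<\delta<1$. By inner regularity, there are finitely many disjoint compact sets $F_l\subset\operatorname{int}\Lambda$ and matrices $\alpha^l\in\mathcal A_N$ such that $|\alpha-\alpha^l|\le\delta$ on $F_l$ and $\sum_lm(F_l)>T-\varepsilon$. Choose smooth functions $1_{F_l}\le\psi_l\le1$ with disjoint supports in $\Lambda$, so close to $1_{F_l}$ that the numbers
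\[
\delta_l=\int\psi_l|\alpha-\alpha^l|\,dm
\]
have sum at most $2T\delta$.

Testing (\ref{FP}) with $\psi_l\varphi$ shows that $G_n=\psi_lm_n$ satisfies (\ref{weak}) for the matrix $\alpha^l$, with $e_n=(\alpha^l-\alpha_n)\psi_lm_n$ and $|f_n|\le C_l1_\Lambda m_n$. By hypothesis $\|e_n\|_1\to\delta_l$ and $\|G_n\|_1\to m(\psi_l)$. The remainder $(1-\sum_l\psi_l)m_n$ has limiting mass at most $\varepsilon$. Lemma \ref{CZ} and the Cauchy--Schwarz inequality yield
\[
\mathfrak n(m_n)\le\varepsilon+N\sum_l\sqrt{\delta_l\big(m(\psi_l)+\delta_l\big)}
\le\varepsilon+NT\sqrt{6\delta}.
\]
Let $\delta\to0$, and then $\varepsilon\to0$.
\end{proof}

\subsection{Approximation and splitting of the relaxed model}

In this subsection $c$ and $\zeta$ are Borel maps on $\St$ with $c\pm\zeta\in\K$, and $m$ is a $c$-solution with initial law $\delta_x$. The pair $\mathbf c=(c,\zeta)$ takes its values in the compact convex set $\K'=\{(c',\zeta'):c'\pm\zeta'\in\K\}$. Let $\nu_n$ be the Gaussian law with mean $x$ and covariance $n^{-2}I$.

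Ordinary convolution does not preserve the form of $L^c$, so we smooth along the stochastic flow.

\begin{lemma}\label{approx}
There are regular maps $\mathbf c_n=(c_n,\zeta_n):\St\to\K'$ such that the $c_n$-solutions $m_n$ with initial laws $\nu_n$ satisfy $(m_n,\mathbf c_n)\to(m,\mathbf c)$.
\end{lemma}

\begin{proof}
Let $X$ be given by Lemma \ref{sup}, and put $\mathbf c_t=(c_t,\zeta_t)=\mathbf c(t,X_t)$. Keeping the process $(c_t)$ fixed, solve
\[
dX_t^n=b^{c_t}(X_t^n)\,dt+\sigma^{c_t}(X_t^n)\,dW_t
\]
from an independent initial point of law $\nu_n$. The coefficients are uniformly Lipschitz, and $X$ solves the same equation. Hence $E\sup_t|X_t^n-X_t|^2\to0$. With the conditional densities $p_t^n$ of Lemma \ref{flow}, set
\[
m_n(t,y)=E\,p_t^n(y),\qquad\mathbf c_n(t,y)=\frac{E[\mathbf c_t\,p_t^n(y)]}{m_n(t,y)}\in\K'.
\]
Numerator and denominator have bounded $y$-derivatives, uniformly in $t$. The denominator is positive and weakly continuous in $t$, hence jointly continuous. So $\mathbf c_n$ is locally Lipschitz in $y$, uniformly in $t$.

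We have $\mathbf c_n(t,X_t^n)=E[\mathbf c_t\mid X_t^n]$. Since $L^c$ is affine in $c$, It\^o's formula shows that $m_n$ is the $c_n$-solution with initial law $\nu_n$. For any bounded continuous $\hat{\mathbf c}$, Jensen's inequality gives
\[
\int|\mathbf c_n-\hat{\mathbf c}|\,dm_n\le E\int_0^T|\mathbf c_t-\hat{\mathbf c}(t,X_t^n)|\,dt
\longrightarrow\int|\mathbf c-\hat{\mathbf c}|\,dm .
\]
The last integral can be made arbitrarily small, and $m_n\to m$ weakly. Testing with bounded Lipschitz functions, we get $(m_n,\mathbf c_n)\to(m,\mathbf c)$.

It remains to make $\mathbf c_n$ regular. For fixed $n$, interpolate it with a constant of $\K'$ outside a large ball. The corresponding diffusion is unchanged until it leaves the ball. Then mollify in $(t,y)$. The mollified maps are uniformly Lipschitz in $y$ and converge in $L^1(0,T;C_b)$, so the corresponding diffusions converge in $L^2$, uniformly in time. Both operations change the graph measure arbitrarily little, and a diagonal choice concludes.
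\end{proof}

\begin{proposition}\label{split}
There are nonnegative measures $m^+,m^-,\eta$ on $\St$ with the following properties.

i) $m^++m^-=2m$, $\eta\le m^+$ and $\eta\le m^-$.

ii) With $\vartheta^\pm=d\eta/dm^\pm\in[0,1]$, the measure $m^\pm$ is a $(c\pm\vartheta^\pm\zeta)$-solution with initial law $\delta_x$.

iii) If $m^+=m^-$ and $\zeta=0$ $\eta$-a.e., then $\eta\ge m/2$.
\end{proposition}

\begin{proof}
\textbf{Step 1}: two interacting populations.

Fix $n$ in Lemma \ref{approx} and $r>0$. Take a smooth partition of unity $\psi_0,\dots,\psi_J$ on $\St$, with no member identically zero, such that $\psi_0=0$ for $|y|\le1/r$ and the other supports have diameter at most $r$. For $\xi\in[0,1]^{J+1}$ put
\[
\theta^+=\sum_j\xi_j\psi_j,\qquad\theta^-=1-\theta^+ .
\]
The maps $c_n\pm\theta^\mp\zeta_n$ are regular and take values in $\K$. Let $G^\pm$ be the corresponding solutions with initial law $\nu_n$. They have bounded positive densities, and they depend weakly continuously on $\xi$, by stability of Lipschitz equations. Brouwer's theorem provides $\xi$ such that
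\[
\xi_j=\frac{G^+(\psi_j)}{G^+(\psi_j)+G^-(\psi_j)},\qquad0\le j\le J.
\]
For this choice,
\[
(1-\xi_j)G^+(\psi_j)=\xi_jG^-(\psi_j)
=\frac{G^+(\psi_j)\,G^-(\psi_j)}{G^+(\psi_j)+G^-(\psi_j)}\ge\frac12(G^+\wedge G^-)(\psi_j).
\]
Set $\eta^\pm=\theta^\mp G^\pm$. Let $f\in C_c(\St)$ be nonnegative, with modulus of continuity $o_f$. As soon as $f\psi_0=0$, replacing $f$ by a constant on each of the other supports gives
\begin{equation}\label{bal}
|\eta^+(f)-\eta^-(f)|\le2T\,o_f(r),\qquad
\eta^+(f)\ge\tfrac12(G^+\wedge G^-)(f)-2T\,o_f(r).
\end{equation}

\textbf{Step 2}: passage to the limit.

Keep $n$ fixed and let $r\to0$. The measures $G^\pm$ have uniformly bounded moments. When we add their equations, the terms containing $\zeta_n$ form the integral of a fixed function of $C_c(\St)$ against $\eta^+-\eta^-$. This tends to zero by (\ref{bal}). Every limit point of $(G^++G^-)/2$ is therefore a $c_n$-solution with initial law $\nu_n$, and equals $m_n$ by uniqueness. Since $\mathbf c_n$ is continuous, we can choose $r_n\to0$ so that the corresponding objects $G_n^\pm,\theta_n^\pm,\eta_n^\pm$ satisfy
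\[
\big(\tfrac12(G_n^++G_n^-),\mathbf c_n\big)\to(m,\mathbf c).
\]
Along a subsequence, $G_n^\pm\to m^\pm$ weakly, and by (\ref{bal}) the measures $\eta_n^\pm$ have a common weak limit $\eta$. This gives i). By (\ref{dom}),
\[
(G_n^\pm,\mathbf c_n)\to(m^\pm,\mathbf c),\qquad(\eta_n^\pm,\mathbf c_n)\to(\eta,\mathbf c).
\]
The equation for $G_n^\pm$ is linear in $G_n^\pm$ and $c_nG_n^\pm\pm\zeta_n\eta_n^\pm$. It passes to the limit, which gives ii).

\textbf{Step 3}: the populations cannot separate at small scales.

Under the hypotheses of iii), we have $m^\pm=m$ and
\[
\int|\theta_n^\mp\zeta_n|\,dG_n^\pm=\int|\zeta_n|\,d\eta_n^\pm\longrightarrow\int|\zeta|\,d\eta=0 .
\]
Hence $(G_n^\pm,c_n\pm\theta_n^\mp\zeta_n)\to(m,c)$. By Proposition \ref{comp}, both $G_n^+$ and $G_n^-$ converge to $m$ in $L^1$, and so does $G_n^+\wedge G_n^-$. The second inequality in (\ref{bal}) gives $\eta\ge m/2$.
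\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sproof}

Let a relaxed control be given, with occupation measure $\pi^0$ and marginal laws $(\nu^0_t)$. Freeze the measure argument along this flow, and put $\hat c(t,y,a)=c(t,y,\nu^0_t,a)$. Let $\mathcal R$ be the set of laws of relaxed controls for the frozen equation started at $x$. It is convex, and compact by Lemma \ref{relax}. The set $\mathcal O$ of their occupation measures is a continuous affine image of $\mathcal R$. Thus $\mathcal O$ is compact, convex and metrizable, and it contains $\pi^0$.

\textbf{Step 1}: every extreme point of $\mathcal O$ is carried by a graph $\{a=\mathbf u(t,y)\}$.

Let $\pi=m(dz)\mu_z(da)$ be extreme. Fix a continuous function $f:\A\to[0,1]$, and put
\[
\phi(z,a)=f(a)-\mu_z(f),\quad
c(z)=\int\hat c(z,a)\,\mu_z(da),\quad
\zeta(z)=\int\phi(z,a)\,\hat c(z,a)\,\mu_z(da).
\]
Then $m$ is a $c$-solution. Since $(1\pm\phi)\mu_z$ are probabilities, $c\pm\zeta\in\K$. Take $m^\pm,\eta,\vartheta^\pm$ from Proposition \ref{split}, and define
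\[
\mu_z^\pm=(1\pm\vartheta^\pm\phi)\mu_z,\qquad
\pi^\pm=m^\pm(dz)\mu_z^\pm(da)=m^\pm(dz)\mu_z(da)\pm\phi\,\eta(dz)\mu_z(da).
\]
The average of $\hat c$ under the probability $\mu_z^\pm$ is $c\pm\vartheta^\pm\zeta$. By property ii) and Lemma \ref{sup}, $\pi^\pm$ is the occupation measure of a relaxed control with $\mu_t=\mu^\pm_{(t,X_t)}$. So $\pi^\pm\in\mathcal O$, and $\pi^++\pi^-=2\pi$ by i).

Extremality gives $\pi^\pm=\pi$. Taking marginals we get $m^\pm=m$, and then $\phi=0$ almost everywhere for $\eta(dz)\mu_z(da)$. In particular $\zeta=0$ $\eta$-a.e. Now iii) gives $\eta\ge m/2$, so that $\phi=0$ $\pi$-a.e. Let $f$ run through a countable family separating the points of $\A$. It follows that $\mu_z$ is a Dirac mass for $m$-almost every $z$.

\textbf{Step 2}: construction of the strict control.

By Choquet's theorem, $\pi^0=\int\pi\,\Xi(d\pi)$ for a probability $\Xi$ carried by the extreme points of $\mathcal O$. The map $\mathcal R\to\mathcal O$ is a continuous surjection of compact metric spaces, so it has a Borel section $\pi\mapsto P^\pi$. If $\pi$ is carried by the graph of $\mathbf u$, then $\mu_t=\delta_{\mathbf u(t,X_t)}$, $dt\otimes P^\pi$-a.e. Therefore
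\[
P=\int P^\pi\,\Xi(d\pi)
\]
is the law of a strict control for the frozen equation, with occupation measure $\pi^0$. Under $P$ the law of $X_t$ is $\nu^0_t$ for every $t$. Hence $P$ solves the mean-field problem (\ref{MP}).

Finally, the marginal of $\pi^0$ on $\St$ is a $c$-solution for its averaged coefficient $c$. It is absolutely continuous by Lemma \ref{approx}, applied with $\zeta=0$, and Proposition \ref{comp}. \qed

\section{Necessity of the first bracket condition}

In this section $\mathbf{(H_1)}$ holds, and $b,\varsigma$ depend only on $(y,a)$. We write $L^a$ for the generator. The space $\D(y)$ is defined by (\ref{D}).

\subsection{A relaxed control with no strict equivalent}

\begin{theorem}\label{neg}
Suppose that $\dim\D$ is constant near $x$, and that $\tilde b(x,a_1)-\tilde b(x,a_0)\notin\D(x)$ for two actions $a_0,a_1$. Then there are a continuous function $\theta:\St\to[0,1]$ and a relaxed control started at $x$, with
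\[
\mu_t=(1-\theta(t,X_t))\,\delta_{a_0}+\theta(t,X_t)\,\delta_{a_1},
\]
such that:

i) the measure $m=dt\,P_{X_t}(dy)$ is not absolutely continuous;

ii) no strict control with values in $\{a_0,a_1\}$ has the same laws $(P_{X_t})_{t\le T}$.

\noindent In particular, this relaxed control is not equivalent to any strict control.
\end{theorem}

The hypotheses give a smooth vector field $\omega$, defined near a closed ball $B$ centred at $x$, which is orthogonal to $\D$ at each point and separates the two drifts at $x$. Put $p(y,a)=\omega(y)\cdot\tilde b(y,a)$. After rescaling $\omega$ and shrinking $B$, there is a constant $q_1$ such that
\begin{equation}\label{gap}
p(\cdot,a_0)\le q_1-1,\qquad p(\cdot,a_1)\ge q_1+2\qquad\text{on }B.
\end{equation}
Fix a smooth function $0\le\chi\le1$, supported in the interior of $B$, with $\chi(x)=1$.

The proof rests on the following lemma, which provides oscillations that are felt by the drift and not by the noise.

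\begin{lemma}\label{osc}
There is $\kappa>0$, depending only on $d$, with the following property. For every continuous $q:\St\to\R$ and all small $r>0$, there are smooth functions $w_r,v_r,v_r'$, supported in $[0,T]\times B$, with $|w_r|\le1$, such that the four functions
\begin{equation}\label{four}
v_r,\qquad v_r',\qquad(\partial_t+L^a)v_r-(p-q)w_r,\qquad(\partial_t+L^a)v_r'-(p-q)(w_r^2-\kappa\chi^2)
\end{equation}
tend to zero uniformly in $(t,y,a)$ as $r\to0$. Moreover $w_r\to0$ in the weak$^*$ topology of $L^\infty(\St)$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: the phases.

Let $M=(D\omega)^\top$. Differentiating $\omega\cdot V_i=0$ gives $MV_i=-(DV_i)^\top\omega$. Consequently
\[
V_j\cdot MV_i-V_i\cdot MV_j=\omega\cdot[V_i,V_j]=0 .
\]
Thus, if $\Pi(y)$ is the orthogonal projection on the span of $V_1(y),\dots,V_k(y)$, the matrix $\Pi M\Pi$ is symmetric. The matrix
\[
H=M\Pi+\Pi M^\top-\Pi M\Pi
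\]
is then symmetric and bounded on $B$, and $HV_i=-(DV_i)^\top\omega$.

Extend $q$ continuously to $\R^{1+d}$. Take $\psi\in C_c^\infty((-1,1)^{1+d})$ with $\sum_{l\in\mathbb Z^{1+d}}\psi(\cdot-l)^2=1$. Put $\chi_l(z)=\chi(y)\psi(z/r-l)$ and $z_l=(t_l,y_l)=rl$. If $r$ is small and $\chi_l\not\equiv0$, then $y_l\in B$, and we define
\[
\Phi_l(t,y)=\omega(y_l)\cdot(y-y_l)+\tfrac12(y-y_l)\cdot H(y_l)(y-y_l)-q(z_l)\,t .
\]
For $1\le i\le k$, the function $V_i\Phi_l$ and its gradient vanish at $y_l$. On the support of $\chi_l$ we therefore have, uniformly,
\begin{equation}\label{phase}
\begin{gathered}
V_i\Phi_l=O(r^2),\qquad V_jV_i\Phi_l=O(r),\qquad\nabla\Phi_l=\omega+O(r),\\
(\partial_t+L^a)\Phi_l=p-q+o(1).
\end{gathered}
\end{equation}

\textbf{Step 2}: the test functions.

Let $N=2^{1+d}$. Number the classes of $\mathbb Z^{1+d}$ modulo $2$ from $1$ to $N$, and let $n_l$ be the number of the class of $l$. Distinct functions $\chi_l$ whose supports meet have distinct numbers. Set
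\[
w_r=\frac1N\sum_l\chi_l\cos(n_l\Phi_l/r^3),\qquad\kappa=\frac1{2N^2}.\]
Then $|w_r|\le1$. Since $\sum_l\chi_l^2=\chi^2$, both $w_r$ and $w_r^2-\kappa\chi^2$ are sums, with bounded overlap, of terms $A\cos(\Psi/r^3)$. In each term the derivatives of $A$ of order $j$ are $O(r^{-j})$. The phase $\Psi$ is $n_l\Phi_l$ or $n_l\Phi_l\pm n_{l'}\Phi_{l'}$, and the corresponding integer $\lambda=n_l$ or $\lambda=n_l\pm n_{l'}$ is not zero.

With this term associate $v=r^3\lambda^{-1}A\sin(\Psi/r^3)$. By (\ref{phase}),
\[
(\partial_t+L^a)v=\lambda^{-1}A\cos(\Psi/r^3)\,(\partial_t+L^a)\Psi+O(r^3r^{-2})+O(r^{-1}r^2)+O(r^{-3}r^4).
\]
The three errors come from $(\partial_t+L^a)A$, from $V_iA\,V_j\Psi$ and from $V_i\Psi\,V_j\Psi$. The right-hand side equals $(p-q)A\cos(\Psi/r^3)+o(1)$. Summing the functions $v$ defines $v_r$ and $v_r'$, and proves the assertion on (\ref{four}).

Similarly, $\omega\cdot\nabla v_r=|\omega|^2w_r+O(r)$. Since $v_r\to0$ uniformly and $\omega$ does not vanish on $B$, we get $w_r\to0$ in distributions, hence weakly$^*$.
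\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
\textbf{Step 1}: construction of the feedback.

Let $\varepsilon_n=2^{-n^2}$, and start from the constant $q_1$. Given a continuous function $q_n$, apply Lemma \ref{osc} to it. Choose $r$ so small that the functions (\ref{four}) are bounded by $\varepsilon_n/n$, and that $w_r$ is within $1/n$ of zero in a fixed metric for the weak$^*$ topology of the unit ball. Call the resulting functions $w_n,v_n,v_n'$, and put
\[
q_{n+1}=q_n+\frac{\varepsilon_n}{2+w_n}.
\]
The $q_n$ converge uniformly to a continuous function $q$ with values in $[q_1,q_1+1]$, and
\begin{equation}\label{tail}
q-q_n=\varepsilon_n\Big(\frac1{2+w_n}+o(1)\Big)\quad\text{uniformly}.
\end{equation}
By (\ref{gap}), there is a continuous $\theta:\St\to[0,1]$ such that $(1-\theta)p(\cdot,a_0)+\theta p(\cdot,a_1)=q$ on $[0,T]\times B$. The operator $(1-\theta)L^{a_0}+\theta L^{a_1}$ has continuous coefficients with the growth given by $\mathbf{(H_1)}$. Its martingale problem thus has a solution $X$ started at $x$. Let $m=dt\,P_{X_t}(dy)$.

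\textbf{Step 2}: the oscillations do not average out under $m$.

Apply It\^o's formula to $v_n$ and to $v_n'$. We obtain
\[
\Big|\int(q-q_n)w_n\,dm\Big|+\Big|\int(q-q_n)(w_n^2-\kappa\chi^2)\,dm\Big|\le2(2+T)\frac{\varepsilon_n}n .
\]
Dividing by $\varepsilon_n$ and using (\ref{tail}), we find
\[
\int\frac{w_n}{2+w_n}\,dm\to0,\qquad\int\frac{w_n^2-\kappa\chi^2}{2+w_n}\,dm\to0 .
\]
Since $w_n=(2w_n+w_n^2)/(2+w_n)$, it follows that
\begin{equation}\label{bias}
\liminf_n\int w_n\,dm\ge\frac\kappa3\int\chi^2\,dm>0 .
\end{equation}
The last integral is positive because $X$ is continuous and $\chi(X_0)=1$. As $w_n\to0$ weakly$^*$, this proves i).

\textbf{Step 3}: they do average out under a strict control.

Let $(X',u)$ be a strict control with values in $\{a_0,a_1\}$. Put
\[
e_t=\big(p(X_t',u_t)-q(t,X_t')\big)1_B(X_t').
\]
By (\ref{gap}), $|e_t|\ge1$ when $X_t'\in B$. It\^o's formula for $v_n$ shows that $\int_0^te_s\,w_n(s,X_s')\,ds$ differs from a martingale by a process which tends to zero uniformly.

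Let $\bar w$ be any weak limit point of $w_n(t,X_t')$ in the $L^2$ space of progressively measurable processes. The martingale identities pass to this limit, so $\int_0^te_s\bar w_s\,ds$ is a martingale. It is continuous and of finite variation, hence zero. Thus $e\bar w=0$ a.e. Since $\bar w$ vanishes when $X'\notin B$, we get $\bar w=0$. Therefore
\[
E\int_0^Tw_n(t,X_t')\,dt\to0 .
\]
Comparison with (\ref{bias}) proves ii). A strict control equivalent to our relaxed control would take its values in $\{a_0,a_1\}$ a.e., which gives the last assertion.
\end{proof}

\subsection{The existence criterion}

The space $\D(y)$ is the range of the matrix
\[
\Gamma(y)=\sum_{i=1}^kV_iV_i^\top(y)+\sum_{1\le i<j\le k}[V_i,V_j][V_i,V_j]^\top(y).
\]
Combining the two sections gives the criterion announced in the introduction.

\begin{theorem}\label{crit}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$. Suppose that $b,\varsigma$ depend only on $(y,a)$, that $b,\sigma$ are bounded and Lipschitz in $y$ uniformly in $a$, and that $V_0=\tilde b(\cdot,a_0)$ for some $a_0\in\A$. Suppose also that the nonzero eigenvalues of $\Gamma$ are bounded away from zero. The following statements are equivalent.

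i) $\tilde b(y,a)-\tilde b(y,a_0)\in\D(y)$ for all $y$ and $a$.

ii) From every initial point, every relaxed control is equivalent to a strict control.

iii) For every initial point and all mean-field costs satisfying $\mathbf{(H_3)}$, the infimum of $J$ over strict controls is attained.

iv) From every initial point and under every relaxed control, $P_{X_t}$ is absolutely continuous for almost every $t$.
\end{theorem}

\begin{proof}
The rank of $\Gamma$ is constant, and its pseudo-inverse $\Gamma^+$ is bounded and continuous. The fields $V_i$, their brackets and $\tilde b$ are bounded. If i) holds, then $\mathbf{(B)}$ holds with
\[
\beta_i=V_i\cdot\Gamma^+(\tilde b-V_0),\qquad\gamma_{ij}=[V_i,V_j]\cdot\Gamma^+(\tilde b-V_0).
\]
Theorem \ref{main} and Corollary \ref{exist} give ii), iii) and iv).

Suppose that i) fails at $(x,a_1)$. By Theorem \ref{neg}, ii) and iv) fail. Let $(\nu^0_t)$ be the marginal laws of the relaxed control constructed there. Take $g=0$ and
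\[
h(t,y,\nu,a)=\iint e^{-|y'-y''|^2}(\nu-\nu^0_t)(dy')(\nu-\nu^0_t)(dy'')+\operatorname{dist}(a,\{a_0,a_1\}).
\]
This cost satisfies $\mathbf{(H_3)}$. The Gaussian kernel has a positive Fourier transform, so the double integral is nonnegative and vanishes only for $\nu=\nu^0_t$. The relaxed minimum is thus zero. For Lipschitz dynamics the strict and relaxed infima coincide, by the ordinary chattering lemma (\cite{BMM,EKNJ}, \cite[Theorem 2.4]{La}). A strict control of zero cost would contradict Theorem \ref{neg} ii). Hence iii) fails.
\end{proof}

\textbf{Example.} Consider a disc on a plane, with position $Z\in\R^2$, heading $\Theta$ and rotation angle $\Upsilon$. It is steered and rolled at random, and a control $u_t\in\{-1,1\}$ makes it slide:
\[
d\Theta_t=dW_t^1,\qquad d\Upsilon_t=dW_t^2,\qquad dZ_t=e(\Theta_t)\,dW_t^2+u_t\,f(\Theta_t)\,dt .
\]
Here $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$, and we write $e^\perp=e'$. In the coordinates $(Z,\Theta,\Upsilon)$,
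\[
V_1=(0,1,0),\quad V_2=(e,0,1),\quad[V_1,V_2]=(e^\perp,0,0),\quad[V_1,[V_1,V_2]]=(-e,0,0).
\]
The noise fields alone are bracket generating. The first three vectors are orthogonal and have constant length, so Theorem \ref{crit} applies.

If the disc slides sideways ($f=e^\perp$), every mean-field problem with bounded continuous costs has an optimal control with values $\pm1$. Yet $\int_0^te^\perp(\Theta_s)\cdot dZ_s=\int_0^tu_s\,ds$, so no strict control reproduces the path law of the relaxed control $\frac12(\delta_{-1}+\delta_1)$. If the disc slides along its heading ($f=e$), one more bracket is needed to reach that direction, and some of these problems have no optimal strict control.

\begin{remark}
Corollary \ref{exist} covers interaction through $E(X_t)$. The cost used for the converse is a smooth pair interaction, which depends on the whole law. We do not claim that $\mathbf{(B)}$ is necessary for the smaller class of costs depending on the law only through its mean.
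\end{remark}

\end{document}
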